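# Gradient noise does not find the good directions: escaping the NTK regime with diverging test loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Nichani, Bai and Lee showed that a wide two-layer network can leave the Neural Tangent Kernel (NTK) regime and learn low-degree plus sparse polynomials with fewer samples than its NTK. Their objective contains a population regularizer $\mathcal R_1$, which keeps the weights in directions that barely affect the linear term on test points. They conjectured that it can be omitted, because the noise in perturbed gradient descent should select such directions on its own.

We show that this fails at the widths, step sizes and noise levels of their theorem. For the target $b+x_1^2-x_2^2$ and almost $d^2$ samples, we follow the algorithm without $\mathcal R_1$ for $e^m$ steps, where $m$ is the width. It leaves the NTK regime and reaches an approximate global minimizer, yet no iterate generalizes. The predictor settles at a multiple of $x_1^2+x_2^2-2$, which is orthogonal to the target. Its test loss is $\Theta(m^{1/4}/\sqrt d)$, the largest order the remaining regularizers allow. The cause is that the signs of the neurons are determined by the initialization rather than by the noise.

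## 1 Introduction

A network of width $m$ whose neurons move by $O(m^{-1/2})$ behaves like its linearization, and so like a kernel method [5, 6]. Rotationally invariant kernels need about $d^k$ samples to learn a polynomial of degree $k$ in dimension $d$, even one that depends on few directions [7]. One way past this bound is to let the neurons move by $m^{-1/4}$, the scale at which the quadratic Taylor term contributes to the output [2]. The linear term can then be as large as $m^{1/4}$, and something has to keep it small.

Nichani, Bai and Lee [1] do this with two regularizers. Both penalize the high-degree part of the linear term: $\mathcal R_3$ on the training set, and $\mathcal R_1$ on the population. The second requires the feature covariance matrix, and their experiments generalize without it. They therefore conjecture [1, Section 5] that the gradient perturbations regularize $\mathcal R_1$ implicitly. This would be a substantial strengthening of their theorem, and it leads to our question:

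**Q: Does perturbed gradient descent find the good directions without $\mathcal R_1$? If not, what does it learn?**

### 1.1 Motivation

**The Signs of the Neurons.** Reversing one neuron's displacement preserves the quadratic term and reverses that neuron's contribution to the linear term. With independent random signs, these contributions nearly cancel. The heuristic in [1] is that isotropic noise makes all sign patterns about equally likely.

**The NTK Fit as a Seed.** Before the quadratic term matters, the linear term fits the low-degree signal. To fit a constant, each neuron moves by about $m^{-1/2}$ along its own initial weight. Negative curvature then amplifies one coordinate of this displacement to size $m^{-1/4}$. That coordinate is much larger than the noise, so the final sign is the sign of a coordinate of the initial weight.

**What the Training Set Cannot See.** Such a sign pattern puts a large quadratic polynomial into the linear term. The regularizer $\mathcal R_3$ imposes only $n$ constraints, while quadratic polynomials form a space of dimension $\Theta(d^2)$. When $n\ll d^2$, a relatively small correction of the weights hides this polynomial on the training set and leaves it almost unchanged on the population.

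### 1.2 Our Contributions

Theorem 1 makes this account rigorous for the full network and the discrete noisy algorithm. It identifies the limiting weights and the limiting predictor, including its leading constant. The lower bound holds simultaneously for the first $e^m$ iterates, so neither early stopping nor a longer polynomial run helps. With $\mathcal R_1$, the theorem of [1] needs $\tilde O(d)$ samples for our target. Without it, the same algorithm fails with $d^{2-\epsilon}$ samples, for every small fixed $\epsilon>0$.

Section 2 gives the setup and Section 3 the theorem. Section 4 divides the proof into five lemmas, which are proved in the appendices.

### 1.3 Related Work

The closest work is [1], whose model and algorithm we use. Earlier analyses of the quadratic regime suppress the linear term by explicit sign randomization [2, 3] or remove it from the model [4]. Our result shows what can happen when the signs are left to the optimizer. In the kernel lower bounds of [7, 13], the predictor misses the high-degree signal but stays bounded, whereas here the quadratic term learns that signal and the linear term diverges.

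Label noise is known to act as an implicit regularizer [11]. Orvieto et al. [12] observe a different divergence with width, caused by the variance of noise injected into several layers.

Two ideas in our proof come from earlier work. The view of early training as a power iteration is from the analysis of matrix sensing at small initialization [9, 10]. The comparison of two noise sequences in Lemma 9 adapts the saddle-escape argument of Jin et al. [8] to a single neuron.

## 2 Preliminaries

### 2.1 Problem Setup

The inputs $x^1,\dots,x^n$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. The labels are given by
$$f^*(x)=b+q(x),\qquad q(x)=x_1^2-x_2^2 .$$
This is a low-degree plus sparse target with $k=1$ and rank two. The network is
$$f(x;W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma\big((w_r+W_r)\cdot x\big),$$
and only the displacement $W$ is trained. For $r\le m/2$, the $w_r$ are independent uniform unit vectors and $a_r=1$. Neuron $r$ has a *twin* with $w_{r+m/2}=w_r$ and $a_{r+m/2}=-1$.

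**Assumption 1.** The first four derivatives of $\sigma$ are bounded. For a standard Gaussian $G$,
$$\mathbb E\sigma'(G)\ne0,\qquad \mu:=\mathbb E\sigma''(G)>0,\qquad \mu':=\mathbb E[G^2\sigma''(G)]\ne0 .$$

This holds for the shifted sigmoid of [1] with a generic positive shift, since $\mu'$ is analytic in the shift and positive for large shifts.

**Assumption 2.** The loss $\ell$ is an even function of the residual, with $\ell(0)=0$, $|\ell'|\le1$, $0<\ell''\le1$ and $\ell'''$ bounded.

An example is $\sqrt{1+s^2}-1$. We omit the boundedness condition in [1], which no nonconstant convex loss satisfies. The training and test losses are $\hat L=\mathbb E_n\ell(f^*-f)$ and $L=\mathbb E_x\ell(f^*-f)$.

**Notation.** The symbols $\mathbb E_x,\mathbb E_n,\mathbb E_r$ denote averages over the population, the sample and the neurons. For functions, $\|\cdot\|$ and $\|\cdot\|_n$ are the population and sample $L^2$ norms. Matrices carry the operator norm. A *field* is a family $u=(u_r)_{r\le m}$ of vectors in $\mathbb R^d$, with
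$$\langle u,v\rangle=\mathbb E_r[u_r\cdot v_r],\qquad \|u\|_p=(\mathbb E_r|u_r|^p)^{1/p},\qquad\|u\|=\|u\|_2 .$$
Error terms for fields and functions are measured in $\|\cdot\|$. Limits are taken as $d\to\infty$. The constants $c,C>0$ may change from line to line.

### 2.2 Linear and Quadratic Expansion

Put $u=m^{1/4}W$. The linear and quadratic Taylor terms are $f_L=m^{1/4}\Phi u$ and $Q(u)$, where
$$\Phi u(x)=\mathbb E_r[a_r\sigma'(w_r\cdot x)\,u_r\cdot x],\qquad Q(u)(x)=\tfrac12\mathbb E_r[a_r\sigma''(w_r\cdot x)(u_r\cdot x)^2].$$
The feature covariance matrix of [1] is $\Phi^*\Phi$. Let $P$ project onto its top $d+1$ eigenvectors, and let $\pi=m^{1/4}\Phi Pu$ be the low-degree part of the linear term.

## 3 Main Theorem

With $S=\mathbb E_r|u_r|^4$, the four regularizers of [1] are
$$\mathcal R_1=\|m^{1/4}\Phi(I-P)u\|^2,\qquad \mathcal R_2=\|\pi\|^2,\qquad \mathcal R_3=\|m^{1/4}\Phi(I-P)u\|_n^2,\qquad \mathcal R_4=S^2 .$$
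We drop the first and set $L_\lambda=\hat L+\lambda_2\mathcal R_2+\lambda_3\mathcal R_3+\lambda_4\mathcal R_4$. Perturbed gradient descent is
$$W^0=0,\qquad W^{t+1}=W^t-\eta\big(\nabla L_\lambda(W^t)+\Xi_t\big),$$
where the $\Xi_t$ have independent $\mathcal N(0,\varsigma^2/(md))$ entries.

To describe the limit, let $G_1,G_2$ be independent standard Gaussians and define
$$\Lambda(\theta)=\mathbb E\,\ell\big((1-\theta)(G_1^2-G_2^2)\big),\qquad h(\theta)=-\tfrac\mu2\Lambda'(\theta).$$
The function $h$ is strictly decreasing and vanishes at $1$. So there is a unique $R>0$ with $h(\mu R^2/4)=8\lambda_4R^6$. Set
$$\bar e_r=\begin{cases}e_1,&a_r=1,\\ e_2,&a_r=-1,\end{cases}\qquad z_r=\operatorname{sgn}(\mu')\,a_r\sqrt d\;w_r\cdot\bar e_r,\qquad u^*_r=R\operatorname{sgn}(z_r)\,\bar e_r .$$
The field $u^*$ depends on neither the sample nor the noise.

**Theorem 1.** *Fix $\alpha\in(5/3,2)$ and $\lambda_4>0$. There is $A_0$ such that the following holds for each fixed $A\ge A_0$. Let $n=\lceil d^\alpha\rceil$ and $m=2\lceil d^A\rceil$, and suppose*
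$$d^{-1/3}\le b\le1,\qquad 0\le\lambda_2b\le d^{-1/3},\qquad m^{1/4}\le\lambda_3\le m^{1/2},$$
$$m^{-4}\le\eta\le m^{-2},\qquad m^{-5}\le\varsigma\le m^{-1}.$$
*Then, with probability $1-o(1)$:*

*(a) $L(W^t)\ge c_\ell$ for every $t\le e^m$, where $c_\ell>0$ depends only on $\ell$.*

*Moreover, there is $t_0=O(\eta^{-1}\sqrt m\log m)$ such that, uniformly over $t_0\le t\le e^m$:*

*(b) $L_\lambda(W^t)\le\inf L_\lambda+o(1)\le(4/\mu)^4\lambda_4+o(1)$.*

*(c) $\|m^{1/4}W^t-u^*\|=o(1)$.*

*(d) $L(W^t)=\Theta(m^{1/4}/\sqrt d)$, and in $L^2$,*
$$f(x;W^t)=\frac{m^{1/4}}{\sqrt d}\left(\frac{\operatorname{sgn}(\mu')\,\mu R}{\sqrt{2\pi}}\,(x_1^2+x_2^2-2)+o(1)\right).$$

**Remark 1.** For $k=1$ and a fixed small accuracy $\varepsilon$, the proof in [1] takes $\lambda_1=\lambda_3=\varepsilon\sqrt m$, $\lambda_2=\lambda_4=\varepsilon$, $\eta=\Theta(m^{-3})$ and $\varsigma=\tilde\Theta(m^{-4})$, and runs for $\tilde O(m^{11})$ steps. With $b=d^{-1/3}$, Theorem 1 covers exactly this tuning with $\lambda_1$ set to zero. Although [1] normalizes the low-degree part to have norm one, its proof uses this only as an upper bound. Theorem 1 also covers the normalized target $b=1$ when $\lambda_2\le d^{-1/3}$.

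**Remark 2.** The order in (d) is the worst possible. By Lemmas 7(a) and 8(b), every $W$ with $L_\lambda(W)\le L_\lambda(0)$ has test loss $O(m^{1/4}/\sqrt d)$.

**Remark 3.** The failure is due entirely to the signs. Multiplying the $u_r^*$ by independent random signs preserves $Q(u^*)$ and reduces the mean square of the linear term to $O(m^{-1/2})$. Thus typical sign patterns are good, as [1] shows, but the algorithm does not reach one. In the experiments of [1], $m=10^4$ and $d=100$, so $m^{1/4}/\sqrt d=1$. Those experiments lie outside our hypotheses, but this may explain why they show no divergence.

## 4 Proof Sketch

Write $J(u)=L_\lambda(m^{-1/4}u)$, and take its gradient in the inner product of fields. The algorithm becomes
$$u^{t+1}=u^t-\bar\eta\big(\nabla J(u^t)+m^{3/4}\Xi_t\big),\qquad\bar\eta=\eta/\sqrt m .$$
Let $u(\tau)$ be the linear interpolation with $u(t\bar\eta)=u^t$. Define the residuals $\rho=\ell'(f^*-f)$ and $\rho_\theta=\ell'((1-\theta)q)$, and put
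$$M=e_1e_1^T-e_2e_2^T,\qquad \theta_*=\mu R^2/4,\qquad h_*=h(\theta_*),\qquad J_*=\Lambda(\theta_*)+\lambda_4R^8 .$$
All lemmas hold with probability $1-o(1)$ under the hypotheses of Theorem 1.

### 4.1 Landscape

Near the minimum of $J$, each neuron sees the double-well potential
$$U_r(v)=\frac{h_*}{4R^2}(|v|^2-R^2)^2+\frac{h_*}2\big(|v|^2-a_rv^TMv\big)\ge0 .$$
Its critical points are the two minima $\pm R\bar e_r$ and a saddle at $0$.

**Lemma 1 (Double wells).** *If $J(u)\le J(0)+2$, then*
$$J(u)-J_*\ge\mathbb E_rU_r(u_r)+\lambda_4(S-R^4)^2+\tfrac12\|\rho-\rho_{\theta_*}\|_n^2-O(d^{-c}).$$

### 4.2 Escape

A *profile* is a function $y(z)=sz/\sqrt{1+Bz^2}$ with $s>0$ and $0\le B\le d$, or the function $R\operatorname{sgn}z$. Write $u[y]$ for the field $(y(z_r)\bar e_r)_r$, and $Z=(z_r\bar e_r)_r$. We first show that the NTK fit selects the direction $Z$.

**Lemma 2 (The seed).** *There is $s_0\asymp b/\sqrt d$ such that, with $\tau_1$ defined by $s_0e^{h(0)\tau_1}=d$,*
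$$m^{1/4}u(\tau)=s_0e^{h(0)\tau}\big(Z+O(d^{-c})\big)+O(1)\qquad(\tau\le\tau_1).$$

The neurons then follow an explicitly solvable scalar equation into the wells.

**Lemma 3 (Amplification).** *There is $\tau_2=O(\log m)$ such that for each $\tau\le\tau_2$, some profile $y$ satisfies*
$$\|u(\tau)-u[y]\|\lesssim d^{-c}\|u[y]\|+m^{-1/4}.$$
*Moreover, $\|u(\tau_2)-u^*\|\lesssim d^{-c}$ and $J(u(\tau_2))\le J_*+O(d^{-c})$.*

### 4.3 Trapping

Flipping a single neuron costs only $O(1/m)$ in the potential $\mathbb E_rU_r$. A small objective value therefore does not prevent the signs from mixing one at a time. The force exerted by $\mathcal R_3$ is small on average, but this does not bound it at every neuron. We show that all but an $O(d^{-16})$ fraction of the neurons settle in a well, after which the force can barely change anywhere.

**Lemma 4 (The signs freeze).** *Uniformly over $\tau_2\le\tau\le\bar\eta e^m$, we have $\|u(\tau)-u^*\|=o(1)$ and $J(u(\tau))\le J_*+o(1)$.*

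### 4.4 Generalization

Finally we compute the predictions. Let $\chi(x)=x_1^2+x_2^2-2$.

**Lemma 5 (Test predictions).** *If $J(u)\le J(0)+2$ and $y$ is a profile, then with $z$ distributed as $x_1$,*
$$f=\pi+\frac{m^{1/4}}{\sqrt d}\Big(\operatorname{sgn}(\mu')\frac\mu2\,\mathbb E[zy(z)]\,\chi+O\big(\|u-u[y]\|+d^{-c}\|u[y]\|\big)\Big)+O(\|u\|^2).$$

## 5 Conclusion

The theorem of [1] cannot be strengthened by deleting $\mathcal R_1$ from its algorithm. Optimization still succeeds, but it selects a sign pattern whose test loss grows with the width.

Our counterexample concerns $k=1$ and the stated range of parameters, and we have not optimized $A_0$. It does not rule out success with much larger noise or with narrower networks. It would be interesting to find the smallest $\lambda_1$, and the smallest noise level, that restore generalization at large width.

## A Technical Background

A quantity is *negligible* if it is $O(d^Cm^{-c})$. Implied constants may depend on $A$ through $\log m=O(\log d)$, but constants in exponents never do. We choose $A_0$ last, so negligible quantities are smaller than every power of $d$ that appears.

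Consider a family of functions of $w$ whose number of parameters, parameter range, values and Lipschitz constants in the parameters are all at most $d^C$. By Hoeffding's inequality and a net, its averages over either half of the neurons equal its spherical averages up to a uniformly negligible error. We use this without further comment, normalizing profiles by $y(1)$.

Every profile satisfies $y(1)\min(|z|,1)\le|y(z)|\le y(1)\max(|z|,1)$. Hence, for fixed $p$,
$$\|u[y]\|_p\asymp\mathbb E[zy(z)]\asymp y(1).\tag{1}$$

### A.1 Concentration

Let $\kappa=\sqrt{d\log d/n}$, so that $\kappa\lesssim d^{-1/3-c}$. Define $H_r[\rho]=\mathbb E_n[\rho\,\sigma''(w_r\cdot x)xx^T]$.

**Lemma 6.**

*(a) For $j=1,2$, all $|x^i_j|$ and $\sqrt d\,|w_{r,j}|$ are $O(\sqrt{\log d})$. Also $\|\mathbb E_n[(1+x_1^2+x_2^2)xx^T]\|\lesssim1$.*

*(b) For all $v\in[0,1]^n$, $\|\mathbb E_n[v\,xx^T]\|\lesssim d/n+\mathbb E_n[v]\log d$.*

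*(c) Every affine function $p$ satisfies $|p(x^i)|\ge c\|p\|$ for at least half of the $i$.*

*(d) The matrix $\Gamma_{ik}=((x^i\cdot x^k)^2-d)/(d^2-d)$ satisfies $\|\Gamma-I\|\le1/2$. For all unit $v$, $\sum_i(v\cdot x^i)^4\lesssim d^2$.*

*(e) Uniformly over $\theta\in[0,1]$, neurons $r$, and affine $p$ with $\|p\|=1$, the following are $O(\kappa)$:*
$$\mathbb E_n[\rho_\theta p],\qquad \mathbb E_n[\rho_\theta q]-\tfrac2\mu h(\theta),\qquad \mathbb E_n\ell((1-\theta)q)-\Lambda(\theta),\qquad\|H_r[\rho_\theta]-h(\theta)M\|.$$

*Proof.* (a) The coordinate bounds are union bounds. For the matrix, truncate $x_1^2+x_2^2$ at $C\log d$ and apply Bernstein's inequality on a net of unit vectors.

(b) For a fixed set $I$ of size $k$, we have $\|\sum_{i\in I}x^i(x^i)^T\|\lesssim d+k+s$ with probability $1-2e^{-s}$ [14, Theorem 4.6.1]. Take $s=3k\log n$ and a union bound over all $I$. Any $v$ is a convex combination of indicators of sets of size at most $\lceil\sum v_i\rceil$.

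(c) The event has population probability at least $3/4$, because $x_1$ has bounded density. These events form a class of VC dimension $O(d)\ll n$.

(d) The entries of $\Gamma$ are the degree-two Gegenbauer polynomial evaluated at the inner products. By [7, Proposition 3], $\mathbb E\|\Gamma-I\|\to0$ whenever $n\le d^2e^{-A_d\sqrt{\log d}}$ with $A_d\to\infty$. The matrices $x^i(x^i)^T-I$ have Gram matrix $(d^2-d)\Gamma$, so $\sum_i((v\cdot x^i)^2-1)^2\le\frac32d^2$.

(e) Bernstein's inequality, on a net of size $e^{O(d\log d)}$ for $\theta$, $p$, $w$ and a unit test vector, replaces $\mathbb E_n$ by $\mathbb E_x$ at cost $O(\kappa)$. The function $\rho_\theta$ is even in every coordinate and changes sign when $x_1,x_2$ are swapped. So it is orthogonal to affine functions.

For $w\perp e_1,e_2$, the same symmetries give
$$\mathbb E_x[\rho_\theta\sigma''(w\cdot x)xx^T]=\mathbb E_x[\rho_\theta x_1^2\sigma''(x_3)]\,M .$$
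By (a), each $w_r$ is within $O(\kappa)$ of such a unit vector $w$. Replacing $(x_1,x_2,x_3)$ by independent Gaussians costs $O(d^{-1/2})$ and gives the stated values. ∎

By (a), $|\mathbb E_n[vx]|\lesssim\|v\|_n$ for all $v\in\mathbb R^n$. The Poincaré inequality on the unit sphere therefore gives
$$\operatorname{Var}_w\mathbb E_n[v\,\phi(w\cdot x)]\lesssim d^{-1}\|v\|_n^2\;\mathbb E_x\phi'(x_1)^2 .\tag{2}$$

### A.2 The Constraint Space

Let $\varphi_i=(a_r\sigma'(w_r\cdot x^i)x^i)_r$, so that $\langle\varphi_i,u\rangle=\Phi u(x^i)$. Define
$$V=\operatorname{range}(P)+\operatorname{span}(\varphi_1,\dots,\varphi_n).$$
Let $\Pi$ and $\Pi^\perp$ project onto $V$ and $V^\perp$. Fields in $V$ take opposite values on twins. Let $P_Y$ project onto the space $Y$ of fields that take values in $\operatorname{span}(e_1,e_2)$ and have mean zero on each half of the neurons.

**Lemma 7.**

*(a) $\|\Phi(I-P)\|\lesssim d^{-1/2}$. Up to negligible errors, uniform in $x$ and $r$, the function $\Phi Pu$ is the affine part of $\Phi u$, and $\operatorname{range}(P)$ consists of the fields*
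$$a_r\big(\beta w_r+v+\gamma_d(w_r\cdot v)w_r\big),\qquad \beta\in\mathbb R,\ v\in\mathbb R^d,$$
*which $\Phi$ maps to $\mu_d\beta+\nu_d\,v\cdot x$. Here $\gamma_d=O(1)$, $\mu_d=\mu+O(d^{-1/2})$ and $|\nu_d|\asymp1$.*

*(b) The Gram matrix of the $(I-P)\varphi_i$ is at least $cdI$.*

*(c) For $g\in V$ and fixed $p$, $\|g\|_p\lesssim\|g\|$ and $\|g\|_\infty\lesssim\sqrt d\|g\|$. By duality, every field $F$ satisfies $\|\Pi F\|_p\lesssim\|F\|_{4/3}$ and $\|\Pi F\|_\infty\lesssim d\|F\|_1$.*

*(d) $\|P_Y\Pi\|\lesssim\sqrt{n\log d}/d\lesssim d^{-c}$.*

*Proof.* First replace $\mathbb E_r$ by the spherical average. Then $\Phi\Phi^*$ has a rotationally invariant kernel of trace $O(d)$. Its eigenvalue on spherical harmonics of any degree at least two is therefore $O(1/d)$. By symmetry,
$$\Phi^*1=\mu_d\,aw,\qquad\Phi^*(v\cdot x)=a\big(c_1v+c_2(w\cdot v)w\big),$$
where $\mu_d=\mathbb E_x[x_1\sigma'(x_1)]$, $c_1\to\mathbb E\sigma'(G)\ne0$ and $c_2=O(1)$. So the eigenvalues in degrees zero and one are $\Theta(1)$, which gives (a).

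The unit field $a\sqrt d\,w_2e_1$ is mapped to $\mu_dx_1x_2/\sqrt d$, so the eigenvalue in degree two is $\Theta(1/d)$. The Gram matrix in (b) is thus at least $cd\,\Gamma$, and Lemma 6(d) applies.

At finite width, the kernel changes by a uniformly negligible amount. The spectral gap is of constant size, so the spectral projection changes negligibly by the Davis–Kahan theorem. The errors are also negligible pointwise, since $\Phi$ and $\Phi^*$ map $L^2$ to $L^\infty$ with norm $O(\sqrt d)$. This proves (a) and (b).

Now let $g\in V$ have norm one, and write $g=g_1+\sum_i c_i\varphi_i$ with $g_1\in\operatorname{range}(P)$. By (b), $\sum c_i^2\lesssim1/d$. Since $\|\Phi u\|_n\lesssim\|u\|$, it follows that $\|g_1\|\lesssim\sqrt{n/d}$.

View $a_rg_r$ as a function of $w_r$. The part $g_1$ is $O(\|g_1\|)$-Lipschitz by (a). The rest has Jacobian $\sum_ic_i\sigma''(w\cdot x^i)x^i(x^i)^T$, whose norm is $O(\sqrt d)$ by Cauchy–Schwarz and Lemma 6(d). The whole function is thus $O(\sqrt d)$-Lipschitz, and concentration on the sphere gives (c).

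For (d), we bound the variance of coordinate $j\in\{1,2\}$. For $g_1$ it is $O(\|g_1\|^2/d)$ by (a). For the rest, (2) bounds it by $O\big((n/d)\sum_ic_i^2(x^i_j)^2\big)$. Both are $O(n\log d/d^2)$. ∎

### A.3 The Objective and the Trajectory

Differentiation shows that $\nabla J+F\in V$, where
$$F_r=m^{1/4}a_r\mathbb E_n\big[\rho\,\big(\sigma'(w_r\cdot x+m^{-1/4}u_r\cdot x)-\sigma'(w_r\cdot x)\big)x\big]-8\lambda_4S|u_r|^2u_r .$$
Write $H_r=H_r[\rho]$, and define operators on fields by $(\mathbf Hu)_r=a_rH_ru_r$ and $(\mathbf Mu)_r=a_rMu_r$. The first term of $F_r$ is always $O(|u_r|)$, and
$$F_r=(\mathbf Hu)_r-8\lambda_4S|u_r|^2u_r+O(\sqrt d\,m^{-1/4}|u_r|^2).\tag{3}$$
The Hessian of $J$ is a positive semidefinite operator plus the block diagonal operator with blocks
$$-a_r\mathbb E_n\big[\rho\,\sigma''(w_r\cdot x+m^{-1/4}u_r\cdot x)xx^T\big]+8\lambda_4S\big(|u_r|^2I+2u_ru_r^T\big)\succeq-CI.\tag{4}$$

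We work on the event that $\|\Xi_t\|_F\le2\varsigma$ for all $t\le e^m$. It has probability at least $1-e^{m-cmd}$.

**Lemma 8.**

*(a) For all fields $u,v$,*
$$J(v)\ge J(u)+\langle\nabla J(u),v-u\rangle-C\|v-u\|^2+\tfrac12\|\rho(v)-\rho(u)\|_n^2+\lambda_4\big(S(v)-S(u)\big)^2 .$$

*(b) If $J(u)\le J(0)+2$, then $S$, $\|\pi\|$ and $m^{1/4}\|\Pi u\|$ are $O(1)$. Both $m^{1/4}(\Pi-P)u$ and $\|f-\pi-Q(u)\|_n$ are negligible.*

*(c) As long as $J(u(\tau))\le J(0)+1$,*
$$\dot u=-\nabla J(u)+\xi,\qquad\|\xi\|\le3m^{-3/4},\qquad \tfrac{d}{d\tau}J\le-\tfrac12\|\nabla J\|^2+5m^{-3/2}.$$
*This includes all $\tau\le m$, and for these $\tau$ we have $\|u\|_\infty\le m^{1/5}$.*

*Proof.* (a) A convex function with $\ell''\le1$ satisfies
$$\ell(s')\ge\ell(s)+\ell'(s)(s'-s)+\tfrac12\big(\ell'(s')-\ell'(s)\big)^2.\tag{5}$$
The remainder from linearizing $f$ at $u$ has sample $L^1$ norm $O(\|v-u\|^2)$ by Lemma 6(a). Finally, $\mathcal R_2$, $\mathcal R_3$ and $S$ are convex.

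(b) The penalties give $S\lesssim1$ and $\mathcal R_3\lesssim m^{-1/4}$. By Lemma 7(b), $m^{1/4}(\Pi-P)u$ is then negligible. The cubic Taylor remainder of $f$ is $O(d^{3/2}m^{-1/4})$. Since $\ell$ grows linearly and $\mathbb E_n|Q(u)|\lesssim1$, we get $\mathbb E_n|\pi|\lesssim1$. Now apply Lemmas 6(c) and 7(a).

(c) In this region the gradient is $O(\sqrt m)$ and the Hessian is $O(m)$. Discretization therefore contributes $O(\bar\eta m^{3/2})=O(m^{-1})$ to $\xi$, and the noise contributes at most $2m^{-3/4}$. The energy inequality follows.

The field $\tilde u=\Pi^\perp u$ differs negligibly from $u$ at every neuron, and it satisfies
$$\dot{\tilde u}_r=F_r-(\Pi F)_r+O(m^{-1/4}).\tag{6}$$
Here $|(\Pi F)_r|\lesssim d$. Since $S\ge|u_r|^4/m$, the radial component of $F_r$ is at most $C|u_r|-c|u_r|^7/m$. So $|\tilde u_r|$ cannot cross $m^{1/5}/2$. ∎

Call a time *slow* if $\|\nabla J\|\le m^{1/8}$. By (c), the other times in $[0,m]$ have total length $O(m^{-1/4})$. At a slow time, testing $\nabla J$ against $\operatorname{range}(P)$ gives
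$$\mathbb E_n[\rho\,p]=2\lambda_2\langle\pi,p\rangle+(\text{negligible})\,\|p\|\qquad\text{for all affine }p.\tag{7}$$

## B Landscape Proofs

*Proof of Lemma 1.* Apply (5) at $s=(1-\theta_*)q$. By Lemma 6(e),
$$\hat L\ge\Lambda(\theta_*)-\mathbb E_n\big[\rho_{\theta_*}(f-b-\theta_*q)\big]+\tfrac12\|\rho-\rho_{\theta_*}\|_n^2-O(\kappa).$$
By Lemmas 8(b) and 6(e), the expectation equals $\frac{h_*}2(\langle u,\mathbf Mu\rangle-R^2)+O(\kappa)$. Since $h_*=8\lambda_4R^6$,
$$\lambda_4S^2=\lambda_4R^8+\frac{h_*}{4R^2}(S-R^4)+\lambda_4(S-R^4)^2 .$$
Add the two displays, drop $\mathcal R_2,\mathcal R_3\ge0$, and use the identity
$$\mathbb E_rU_r(u_r)=\frac{h_*}{4R^2}(S-R^4)-\frac{h_*}2\big(\langle u,\mathbf Mu\rangle-R^2\big).\qquad∎$$

## C Escape Proofs

### C.1 Proof of Lemma 2

Throughout this proof, $\tau\le C\log d$, $h=h(0)$ and $\delta=d^{-1/3}\log d$.

While $\|u\|_\infty\le1$ we have $\|F\|\lesssim\|u\|$. Gronwall's inequality, applied first to $\|\tilde u\|$ and then to (6), gives $\|u\|_\infty\le d^Cm^{-1/4}$. This bound therefore holds throughout. Put $X=m^{1/4}\Pi^\perp u$ and $X_0=m^{1/4}\Pi u$. The field $\mathbf HX_0$ takes equal values on twins, so it lies in $V^\perp$. By (3), up to negligible terms,
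$$\dot X=\Pi^\perp\mathbf HX+\mathbf HX_0,\qquad X(0)=0.\tag{8}$$
Times that are not slow contribute negligibly to (8), so we only estimate its right side at slow times. We may also treat $\pi$ as affine and $f$ as equal to $\pi$ on the sample.

**The NTK fit.** Let $b'\in(0,b]$ solve $\mathbb E_x\ell'(q+b-b')=2\lambda_2b'$. The function $s\mapsto\mathbb E_x\ell'(q+s)$ vanishes at zero and has slope $\Theta(1)$ on $[0,1]$. Hence $b'\asymp b$ and $b-b'\lesssim d^{-1/3}$.

Put $\rho'=\ell'(q+b-b')$. By symmetry and Chebyshev's inequality, for all affine $p$ and $j=1,2$,
$$\mathbb E_n[\rho'p]=2\lambda_2\langle b',p\rangle+O(\kappa\|p\|),\qquad \mathbb E_n[\rho'x_j]=O(\kappa^2),$$
$$\mathbb E_n[\ell''(q+b-b')x_jp]=c_j\langle x_j,p\rangle+O(\kappa\|p\|),\qquad c_j\asymp1 .$$
Subtract (7) from the first identity, with $p=\pi-b'$. Up to a negligible term, this gives
$$\mathbb E_n[(\rho'-\rho)(\pi-b')]\lesssim\kappa\|\pi-b'\|.$$
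Every summand on the left is nonnegative. At three quarters of the sample points, $|q|+|\pi|\le C$. With Lemma 6(c) and $\ell''>0$, the left side is therefore at least $c\|\pi-b'\|^2$. So $\|\pi-b'\|\lesssim\kappa$.

Next take $p=x_j$ in (7) and expand $\rho$ to first order about $\rho'$. This yields $(c_j+2\lambda_2)\langle x_j,\pi\rangle=O(\kappa^2)$. By Lemma 7(a),
$$X_0=\big(a_r(\beta w_r+v)\big)_r+O(\kappa/\sqrt d),$$
where $\beta=(b'/\mu)(1+O(d^{-c}))$, $|v|\lesssim\kappa$ and $|v_1|+|v_2|\lesssim\kappa^2$. Also $\|\rho-\rho_0\|_n\lesssim d^{-1/3}$. Lemma 6(b,e) now gives
$$\|\mathbf H-h\mathbf M\|\lesssim\delta,\qquad\|\mathbf HX_0\|\lesssim\delta b.\tag{9}$$

**The forcing in $Y$.** Let $\phi(s)=s\sigma''(s)$, so that $\mathbb E\phi'(G)=\mu'$. Up to $O(\kappa/\sqrt d)$, coordinate $j\in\{1,2\}$ of $\mathbf HX_0$ is
$$\beta\,\mathbb E_n[\rho\,x_j\phi(w\cdot x)]+\mathbb E_n[\rho\,x_j(v\cdot x)\sigma''(w\cdot x)].$$
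By (2), the second term has standard deviation $O(\kappa/\sqrt d)$ in $w$. Again by (2), replacing $\rho$ with $\rho_0$ in the first term changes its centered part by $O(b\delta/\sqrt d)$. Replacing $\mathbb E_n$ with $\mathbb E_x$ then costs $O(b\sqrt{\log d/n})$, by Markov's inequality.

Expand about the unit vector nearest to $w$ that is orthogonal to $e_1,e_2$. The constant term vanishes by parity, and
$$\mathbb E_x[\rho_0x_j\phi(w\cdot x)]=w_j\,\mathbb E_x[\rho_0x_j^2\phi'(x_3)]+O(w_1^2+w_2^2)=\frac{h\mu'}\mu(Mw)_j+O(1/d)$$
in $L^2(w)$. Here $w_1,w_2$ are coordinates of $w$. With $k=b'h\mu'/\mu^2$, we conclude that
$$P_Y\mathbf HX_0=k\,(Mw_r)_r+O(b\,d^{-1/2-c}).\tag{10}$$

**Solving the linear equation.** Write $X=X_Y+X'$ with $X_Y=P_YX$. The operator $\mathbf M$ preserves $Y$. By Lemma 7(d), $\Pi^\perp\mathbf MX_Y=\mathbf MX_Y+O(d^{-c}\|X_Y\|)$.

The first two coordinates of $X'$ are constant on each half. The fields $(a_re_j)_r$ are within $O(d^{-1/2})$ of $V$, and $X\perp V$. So these constants agree across the halves up to $O(d^{-1/2}\|X\|)$. Up to the same error, $\mathbf MX'$ is then a combination of the fields $(a_re_j)_r$. Hence $\|\Pi^\perp\mathbf MX'\|\lesssim d^{-1/2}\|X\|$, and (8) becomes
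$$\dot X=h\mathbf MX_Y+\mathbf HX_0+O\big(d^{-c}\|X_Y\|+\delta\|X'\|\big).$$

Let $N(\tau)=\sup_{\tau'\le\tau}\|X_Y(\tau')\|$. Integrating the component orthogonal to $Y$ and using (9),
$$\|X'\|\lesssim(\delta b+d^{-c}N)\log d .$$
Since $\delta^2\log d\lesssim d^{-1/2-c}$, (10) gives
$$\dot X_Y=h\mathbf MX_Y+k(Mw_r)_r+O\big(d^{-c}(N+b/\sqrt d)\big).$$
Set $s_0=|k|/(h\sqrt d)$. Gronwall's inequality gives $N\lesssim s_0e^{h\tau}$. The component of $k(Mw_r)_r$ in the $+1$ eigenspace of $\mathbf M$ is $hs_0Z$, and the rest lies in the $-1$ eigenspace. By Duhamel's formula,
$$X_Y=s_0e^{h\tau}\big(Z+O(d^{-c})\big)+O(s_0).$$
Adding $X'$ and $X_0$ proves the lemma. ∎

### C.2 Proof of Lemma 3

**The scalar equation.** For $\tau\ge\tau_1$, with $z$ distributed as $x_1$, consider
$$\dot y=h(\theta)y-8\lambda_4\bar Sy^3,\qquad\theta=\tfrac\mu4\mathbb Ey^2,\qquad\bar S=\mathbb Ey^4,\qquad y(\tau_1,z)=d\,m^{-1/4}z .$$
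Its solution is $y=sz/\sqrt{1+Bz^2}$, where $\dot s=h(\theta)s$ and $\dot B=16\lambda_4\bar Ss^2$. It is the gradient flow of $\Lambda(\theta)+\lambda_4\bar S^2$, so $\bar S\lesssim1$.

Since $\bar S\ge(\mathbb Ey^2)^2$, we have $\dot\theta\le2\theta\big(h(\theta)-8\lambda_4(4\theta/\mu)^3\big)$. Thus $\theta\le\theta_*$, and $s$ grows at a rate between $h_*$ and $h(0)$. It follows that $B\lesssim s^2$. Also $s^2/(1+B)\asymp\mathbb Ey^2\le R^2$. Therefore $1+B\asymp1+s^2$ and $y(1)\asymp\min(s,1)$.

Once $s\ge C$, the ratio $\omega=s^2/B$ is $\Theta(1)$. We then have $\mathbb Ey^2=\omega+O(1/s)$ and $\bar S=\omega^2+O(1/s)$, so
$$\dot\omega=2\omega\big(h(\mu\omega/4)-8\lambda_4\omega^3\big)+O(1/s).$$
The bracket vanishes at $\omega=R^2$ and has derivative at most $-c$. Hence $|\omega-R^2|\lesssim s^{-c}$, and
$$\mathbb E(y-R\operatorname{sgn}z)^4\lesssim s^{-c}.\tag{11}$$

**Comparison with the network.** We run until $s=d^{c'}$, for a small $c'$ chosen below. This takes time $O(\log m)$. Put
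$$\bar u=u[y],\qquad D=\Pi^\perp(u-\bar u),\qquad v=u-D .$$
Up to a negligible relative error, $\bar u\in Y$. Also $\|\Pi u\|\lesssim m^{-1/4}\lesssim\|\bar u\|/d$. By Lemma 7(c,d),
$$\|v-\bar u\|_6=\|\Pi u-\Pi\bar u\|_6\lesssim d^{-c}\|\bar u\|.\tag{12}$$

Conditioning a uniform unit vector $w$ on its coordinate $w_j$ gives
$$\mathbb E[\sigma''(w\cdot x)\mid w_j]=\mu+O\big(|w_jx_j|+w_j^2+x_j^2/d+d^{-1/2}\big).\tag{13}$$
Thus $Q(\bar u)=\theta q+O(d^{-c})$ on the sample. Symmetrizing (5) gives
$$\|\rho-\rho_\theta\|_n^2\le\mathbb E_n\big[(\rho-\rho_\theta)(b+\theta q-f)\big].$$
At a slow time, substitute $f=\pi+Q(u)$ and expand $Q(u)$ about $\bar u$. Apart from $O(d^{-c})$, there are three contributions.

- The term $b-\pi$ contributes at most $\lambda_2b^2/2+O(\kappa)$, by (7) and Lemma 6(e).
- The cross term has sample norm $O(\|u-\bar u\|)$, by Lemma 6(a) and because $\bar u_r$ is parallel to $e_1$ or $e_2$.
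- The term $Q(u-\bar u)$ contributes $O(\|u-\bar u\|^2)$, because $|\rho-\rho_\theta|\le2$.

Hence $\|\rho-\rho_\theta\|_n\lesssim d^{-c}+\|D\|$. Parts (b), (a) and (e) of Lemma 6 then give
$$\|\mathbf H\|\le h(\theta)+O(d^{-c}+\|D\|\log d),\qquad\|(\mathbf H-h(\theta)\mathbf M)\bar u\|\lesssim(d^{-c}+\|D\|)\|\bar u\|.$$

Since $D\in V^\perp$, we have $\frac12\frac d{d\tau}\|D\|^2=\langle F(u)-\dot{\bar u}+\xi,D\rangle$. The noise and the remainder in (3) are negligible relative to $\|\bar u\|+\|D\|$, by Lemma 8(c).

Let $\mathcal N=\lambda_4\nabla S^2$ be the cubic part of $-F$. Convexity gives $\langle\mathcal N(u)-\mathcal N(v),D\rangle\ge0$. By (1) and (12), $\mathcal N(v)$ is within $O(d^{-c}\|\bar u\|)$ of the cubic part of $-\dot{\bar u}$. So while $\|D\|\le\log^{-3}d$, at slow times,
$$\frac d{d\tau}\|D\|\le\big(h(\theta)+C\|\bar u\|+O(\log^{-2}d)\big)\|D\|+O(d^{-c}\|\bar u\|).$$
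At the remaining times, whose total length is negligible, the derivative is $O(\|D\|+\|\bar u\|)$.

Lemma 2 gives $\|D(\tau_1)\|\lesssim d^{-c}s(\tau_1)$, and $\int\|\bar u\|\,d\tau\lesssim1+\log\max(s,1)$. Gronwall's inequality yields
$$\|D\|\lesssim d^{-c}\,s\max(s,1)^C\log d .$$
For small $c'$, this is $O(d^{-c/2}\|\bar u\|)$, which also maintains the condition $\|D\|\le\log^{-3}d$. Together with (12) and Lemma 2, it proves the first claim.

**The objective value.** By Lemma 8(c), some time $\tau_2$ in the last unit interval has $\|\nabla J\|\lesssim1$. By (11), $\|u(\tau_2)-u^*\|\lesssim d^{-c}$.

Choose $g_b\in\operatorname{range}(P)$ with $\Phi g_b=b$ up to a negligible error, and let $v^*=\Pi^\perp u^*+m^{-1/4}g_b$. Then $\mathcal R_3(v^*)=0$, and $\|v^*-u^*\|_4\lesssim d^{-c}$ by Lemma 7(c,d). Using (13) and $\lambda_2b^2\le d^{-1/3}$, we get $J(v^*)=J_*+O(d^{-c})$. Lemma 8(a), applied to $u(\tau_2)$ and $v^*$, completes the proof. ∎

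## D Trapping Proofs

Fix $c_0\in(0,1)$ with $J(u(\tau_2))\le J_*+\frac12d^{-c_0}$. Call a field *low* if $J(u)\le J_*+2d^{-c_0}$. For low fields, Lemmas 1 and 6(b,e) give
$$\max_r\|H_r-h_*M\|+|S-R^4|+\mathbb E_rU_r(u_r)\lesssim d^{-c}.\tag{14}$$
Let $g=\Pi F$ be the constraint force. By (3), (6) and (14), a low trajectory satisfies
$$\dot{\tilde u}_r=-\nabla U_r(\tilde u_r)-g_r+O\big(d^{-c}(1+|\tilde u_r|^3)\big).\tag{15}$$
Since $|\nabla U_r|^{4/3}\lesssim U_r^{2/3}+U_r$, we also have $\|F\|_{4/3}\lesssim d^{-c}$. By Lemma 7(c),
$$\|g\|_p\lesssim d^{-c}\quad\text{for each fixed }p,\text{ with }c\text{ independent of }p.\tag{16}$$

Fix $\gamma>0$ such that $\nabla^2U_r\succeq cI$ within distance $2\gamma$ of the two minima. Equation (15) implies the following stability property.

**(W)** Suppose a neuron starts within $o(1)$ of a minimum, and $|g_r|$ has integral $o(1)$ uniformly over time intervals of length at most one. Then the neuron stays within $o(1)$ of that minimum while the trajectory is low.

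### D.1 No Neuron Stays at the Saddle

**Lemma 9.** *With probability $1-o(1)$, there are no neuron $r$ and step $t\le m/\bar\eta$ such that*
$$J(u^{t'})\le J_*+d^{-c_0},\qquad\|u^{t'}\|_\infty\le m^{1/5},\qquad|u_r^{t'}|\le1/\log d$$
*for all $t'$ with $0<(t'-t)\bar\eta\le\log^2d$.*

*Proof.* Fix $r$ and $t$. Condition on everything except the coordinate of $\Xi_t$ at neuron $r$ in direction $\bar e_r$. Suppose two values of this coordinate both produce the event, with trajectories $u$ and $u'$. Let $\Delta_j=u^{t+1+j}-u'^{\,t+1+j}$. Then $\Delta_0$ equals $k\bar e_r$ at neuron $r$, where we may take $k>0$, and vanishes elsewhere. We claim that $k<m^{-20}$.

Otherwise, let $k_j=k(1+\bar\eta h_*)^j$ and stop when $k_j$ first exceeds $1$. This takes time $j\bar\eta=O(\log d)$.

By induction, $\sqrt m\|\Delta_j\|\le2k_j$. Indeed, this bound and Lemma 8(a) make the segment between the two iterates low. By (4) and (14), the spectrum of the Hessian on that segment lies in $[-h_*-O(d^{-c}),\,1/\bar\eta]$. So each step multiplies $\|\Delta_j\|$ by at most $1+\bar\eta(h_*+O(d^{-c}))$.

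The two values of $\rho$ differ by $O(m^{1/4}\|\Delta_j\|)$ in sample norm, and the two values of $S$ differ by at most the same order. Hence $\|F(u)-F(u')\|_1\lesssim\sqrt d\,m^{1/4}\|\Delta_j\|$. These quantities are negligible multiples of $k_j$. By Lemma 7(c), so are the values at neuron $r$ of $\Pi(F(u)-F(u'))$ and $\Pi\Delta_j$.

With $\rho$ and $S$ held fixed, the derivative of $F_r$ in $u_r$ is $a_rh_*M+O(\log^{-2}d)$. Therefore $\psi_j=\bar e_r\cdot(\Pi^\perp\Delta_j)_r$ satisfies
$$\psi_{j+1}=(1+\bar\eta h_*)\psi_j+O(\bar\eta k_j\log^{-2}d).$$
It follows that $\psi_j=k_j(1+O(1/\log d))$. At the stopping step this contradicts $|\psi_j|=O(1/\log d)$, proving the claim.

The event thus confines one coordinate of $u^{t+1}$ to an interval of length $m^{-20}$. That coordinate is Gaussian with standard deviation $\eta\varsigma m^{1/4}/\sqrt{md}\ge m^{-10}$. The event has probability at most $m^{-10}$, and there are at most $m^7$ pairs $(r,t)$. ∎

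### D.2 Proof of Lemma 4

**Almost all neurons settle.** Let $\zeta=d^{-16}$ and $T=d^{50}$. By Lemma 8(c), $J\le J_*+d^{-c_0}$ on $[\tau_2,\tau_2+T]$. By the same lemma, this interval contains a window $I$ of length $1+\log^2d$ with
$$\int_I\big(\|\nabla J\|^2+\|\dot u\|^2\big)\,d\tau\le\zeta^3 .$$
Choose $\tau_3\in I$ with $\|\nabla J(u(\tau_3))\|\le\zeta$. Using (16), choose $p$ so large that $T\|g\|_p^p\le\zeta^2$ for every low field. Let $\mathcal B$ be the set of neurons for which one of
$$\int_{\tau_2}^{\tau_2+T}|g_r|^p\,d\tau,\qquad\int_I|\dot{\tilde u}_r|^2\,d\tau,\qquad|g_r(\tau_3)|^p$$
exceeds $\zeta$. By Markov's inequality, $|\mathcal B|\le3\zeta m$.

A neuron outside $\mathcal B$ moves by $O(d^{-c})$ during $I$. Integrating (15) over a unit interval gives $|\nabla U_r(u_r)|\lesssim d^{-c}(1+|u_r|^3)$ on $I$. Since $-\nabla U_r(v)=h_*(a_rM-|v|^2/R^2)v$, the neuron stays within $O(d^{-c})$ of one of $0,\pm R\bar e_r$ throughout $I$. Lemma 9 excludes $0$. So at time $\tau_3$, every neuron outside $\mathcal B$ is within $o(1)$ of a minimum.

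**The settled neurons stay.** Mark values at $\tau_3$ by $\circ$, and put $\Delta=u-u^\circ$. Continue until one of the following fails:
$$\|\Delta\|\le\zeta^{1/5},\qquad J(u)\le J^\circ+\zeta^{1/4},\qquad\text{each }r\notin\mathcal B\text{ is within }\gamma\text{ of its minimum}.$$
We improve all three conditions, which shows that none fails before time $\bar\eta e^m$.

By Lemma 8(a), the segment from $u^\circ$ to $u$ is low. Along it, the blocks (4) equal $\nabla^2U_r+o(1)\succeq cI$ outside $\mathcal B$. Also $\|1_{\mathcal B}\Delta\|^2\lesssim\zeta^{1/2}$, because $\|\Delta\|_4\lesssim1$. Hence
$$\langle\nabla J(u)-\nabla J(u^\circ),\Delta\rangle\ge c\|\Delta\|^2-C\zeta^{1/2}.$$
This gives $\frac d{d\tau}\|\Delta\|^2\le-c\|\Delta\|^2+C\zeta^{1/2}$. So $\|\Delta\|\lesssim\zeta^{1/4}$, improving the first condition.

If $J(u)\ge J^\circ+\frac12\zeta^{1/4}$, then Lemma 8(a) gives $\|\nabla J(u)\|\,\|\Delta\|\gtrsim\zeta^{1/4}$. Thus $\|\nabla J(u)\|\gtrsim1$, and $J$ is decreasing by Lemma 8(c). This improves the second condition.

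Applying Lemma 8(a) at $u^\circ$ now gives $\|\rho-\rho^\circ\|_n+|S-S^\circ|\lesssim\zeta^{1/8}$. By (3), $\|F-F^\circ\|_1\lesssim\sqrt d\,\zeta^{1/8}$. By Lemma 7(c),
$$\|g-g^\circ\|_\infty\lesssim d^{3/2}\zeta^{1/8}=d^{-1/2}.$$
So $|g_r|=o(1)$ uniformly outside $\mathcal B$, and (W) improves the third condition.

**The wells are those of $u^*$.** By Lemma 3, all but an $o(1)$ fraction of the neurons are within $o(1)$ of $u_r^*$ at time $\tau_2$. Those outside $\mathcal B$ remain there until $\tau_3$ by (W), and afterwards by the preceding argument. Since $\|u\|_4\lesssim1$, the other neurons contribute $o(1)$ to $\|u-u^*\|$. ∎

## E Generalization Proofs

*Proof of Lemma 5.* Taylor's theorem gives $\|f-m^{1/4}\Phi u\|\lesssim\|u\|^2$. Since $y$ is odd, expanding in the coordinate $w_j$ as in (13) gives
$$\mathbb E_w\big[\sigma'(w\cdot x)\,y(\sqrt d\,w_j)\big]=\frac{\mu x_j}{\sqrt d}\,\mathbb E[zy(z)]+O\Big(\frac{y(1)(1+|x_j|^3)}d\Big).$$
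In the second half of the neurons, the factor $a_r=-1$ in $\Phi$ cancels the one in $z_r$. Therefore
$$\Phi u[y]=\operatorname{sgn}(\mu')\frac{\mu\,\mathbb E[zy(z)]}{2\sqrt d}(x_1^2+x_2^2)+O\big(\|u[y]\|/d\big).$$
By Lemma 7(a), applying $I-P$ removes the affine part, which turns $x_1^2+x_2^2$ into $\chi$. The same lemma gives $\|\Phi(I-P)(u-u[y])\|\lesssim\|u-u[y]\|/\sqrt d$. ∎

## F Proof of Theorem 1

Take $t_0=\lceil\tau_2/\bar\eta\rceil$. Part (c) is Lemma 4.

For (b), Lemma 1 gives $\inf J\ge J_*-o(1)$, and Lemma 4 gives $J\le J_*+o(1)$ along the trajectory. The equation defining $R$ says that $\theta_*$ minimizes the convex function $\Lambda(\theta)+\lambda_4(4\theta/\mu)^4$. Evaluating at $\theta=1$ gives $J_*\le(4/\mu)^4\lambda_4$.

For (d), apply Lemma 5 with $y=R\operatorname{sgn}z$, and use (c) and $\mathbb E|z|\to\mathbb E|G|$. This gives the formula for $f$. The order of the test loss follows because $\ell$ grows linearly.

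It remains to prove (a) for $\tau\le\tau_2$. Take the profile from Lemma 3, and let
$$N=\frac{m^{1/4}}{\sqrt d}\cdot\frac\mu2\,\mathbb E[zy(z)].$$
By (1), $\|u\|^2\lesssim\|u\|\lesssim m^{-1/4}(1+\sqrt d\,N)$. Lemma 5 therefore gives
$$f-f^*=p-q\pm N\chi+o(1+N)$$
for some affine function $p$. The functions $p$, $q$ and $\chi$ are mutually orthogonal, so the main term has $L^2$ norm at least an absolute constant times $1+N$. It is a polynomial of degree two, so hypercontractivity on the sphere gives the same bound in $L^1$. Hence $\mathbb E_x|f-f^*|\ge c$ for an absolute constant $c>0$, and Jensen's inequality gives $L\ge\ell(c)$. ∎
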